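# Breaking the Balance: Negative-Sequence Voltages & Model-Free Optimality in Lossy Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless microgrid, droop and averaging controllers reach the economic dispatch without a network model, because optimality only asks for equal marginal costs. With losses, the optimality conditions contain the network. We determine what model-free optimality then requires in balanced three-phase networks of linear reciprocal lines and loads, with any topology and any resistance-to-reactance ratios. The answer is a deliberate voltage unbalance.

Consider any controller, centralized or not, whose finite-spectrum steady states are stationary points of the dispatch in all passive networks near a strictly passive one. If no angle limit is active, then apart from one degenerate case it must apply a negative-sequence voltage, which the marginal costs determine up to two complex constants.

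Conversely, this signal suffices at arbitrarily small amplitude. We give a self-tuning controller that uses local currents and a common clock, but no communication and no network data. For smooth costs with bounded gradients, under coupled AC power flow and dynamic lines, it regulates the frequency and converges to the set of stationary points from every admissible initial condition. With fixed voltage magnitudes, positive prices, and sufficiently resistive couplings, a variant reaches the global optimum under hard generation limits and constant-power loads, provided these loads also run the controller. Optimality always refers to the positive-sequence powers.

## I. Introduction

The inverters of an islanded microgrid must hold the frequency, keep the voltages within limits, and serve the load at least cost. Ideally they do so in a single control layer, without knowing the network to which they are connected.

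*Optimality in Lossless Networks:* Dörfler, Simpson-Porco, and Bullo [1] showed that this ideal is attainable when losses can be ignored. In acyclic networks with constant voltage magnitudes, the steady states of droop control correspond to the strictly feasible minimizers of quadratic dispatch problems, and distributed averaging restores the frequency without moving the injections. Their stability results are local. They admit lines with a common resistance-to-reactance ratio by rotating the complex powers, but the cost is then assigned to the rotated power and losses are not priced. They leave cyclic networks, heterogeneous lines, voltage dynamics, and nonlocal convergence for future work.

*Lossy Networks and Feedback Optimization:* Later work treats general convex costs under a time-scale separation [2] and brings line conductances into communicating controllers [3]. Communication-free integral and angle-droop controllers have been analyzed for lossless networks [4], [5].

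Feedback optimization [6] handles losses exactly, but it multiplies the cost gradients by a transposed sensitivity matrix. This product needs both a model and an exchange of data. The model can be replaced by estimation [7] or exploration [8], [9], while the exchange of data remains. Keeping only the diagonal sensitivities removes the communication but leads to a generally suboptimal Nash equilibrium [10]. A class of local voltage controllers is even known to be insufficient for feasibility [11]. We therefore ask whether the equivalence in [1] has a counterpart with losses: what must a controller do to be optimal without a model, and is that enough?

*Networks that Compute their Adjoint:* Circuit sensitivities can be obtained from an adjoint network [12], and a reciprocal device can run its own adjoint experiment. This idea underlies physical backpropagation [13]–[15]. In microgrids, small auxiliary signals have long been used to share load without control wires [16]. We build on both ideas through one observation: *a balanced three-phase network presents its adjoint admittance to negative-sequence voltages*. The adjoint experiment can thus run continuously, on the same wires as the power flow.

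*Contributions and Contents:* Section II introduces the model, a stable linear reciprocal network with impedance loads, and a dispatch problem with smooth local costs.

In Section III we characterize the finite-spectrum steady states that are stationary for every network compatible with the terminal waveforms. For strictly passive networks and inactive angle limits, the negative-sequence voltage must be essentially the price-weighted positive-sequence voltage, except in one degenerate case. No amount of communication can replace it.

In Section IV we show that this signal is sufficient if the inverters share a clock. One fully decentralized, self-tuning controller converges to the stationary set in every network of our class, from every admissible initial condition, with the electromagnetic transients included. Constant gains also work, with thresholds that do not depend on the number of buses.

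In Section V we return to the dispatch of [1], now with losses, cycles, and active generation limits. Assume fixed voltage magnitudes, positive prices, an angle limit small relative to the resistance-to-reactance ratios, and participating constant-power loads. We then prove convergence to the global optimum.

We are not aware of an earlier necessity theorem of this kind, or of an earlier use of the negative sequence as an adjoint. Section VI concludes the paper.

### Preliminaries and Notation

We write $\mathrm j=\sqrt{-1}$, $\bar u$ for the conjugate, and $Y^*$ for the conjugate transpose. Products of vectors are componentwise. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle u,w\rangle=\operatorname{Re}u^*w$ and norm $|u|$. The $L^2(0,t)$ norm of a signal is $\|\cdot\|$.

The projection $\operatorname{sat}_K$ onto a box $K$ is nonexpansive, and for $x\in K$ it satisfies
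$$\langle G,\operatorname{sat}_K(x-G)-x\rangle\le-|\operatorname{sat}_K(x-G)-x|^2. \tag{1}$$
We use Barbalat's lemma in the following form: a Lipschitz function in $L^2(0,\infty)$ tends to zero.

## II. Lossy Microgrids and their Control Challenges

### A. Three-Phase Circuits and Modeling Assumptions

We consider a balanced three-phase network with $n$ *ports*, each driven by an inverter acting as a controllable voltage source. The port voltages and currents are described by complex space vectors $v(t),i(t)\in\mathbb C^n$ in the stationary frame. With nominal frequency $\omega>0$, a term $e^{\mathrm j\omega t}$ is a *positive-sequence* signal and a term $e^{-\mathrm j\omega t}$ is a *negative-sequence* signal.

**Assumption 1 (Reciprocal Network).** The map $v\mapsto i$ is a finite-dimensional, exponentially stable linear system with real coefficients. Its transfer matrix satisfies $\mathcal Y(s)=\mathcal Y(s)^T$.

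This covers arbitrary meshes of resistive-inductive lines and impedance loads with positive resistances, including buses that are not ports. Let $Y=\mathcal Y(\mathrm j\omega)$. Real coefficients and symmetry give the identity on which the paper rests:
$$\mathcal Y(-\mathrm j\omega)=\bar Y=Y^*. \tag{2}$$

For every such network there are $M,\sigma>0$ such that $\mathcal Y$ is analytic on $\operatorname{Re}s\ge-\sigma$, with absolute row sums at most $M$ there. By symmetry, its spectral norm is then also at most $M$. These constants need not grow with $n$. For example, if all buses are ports and each branch satisfies $R_e\ge2\sigma L_e$, one can take $M=4\max_k\sum_{e\ni k}1/R_e$.

A network is *strictly passive* if, for some $\delta>0$,
$$\mathcal Y(\mathrm j\nu)+\mathcal Y(\mathrm j\nu)^*\succeq\frac{\delta}{1+\nu^2}\,\mathrm{Id}\qquad\text{for all }\nu\in\mathbb R .$$
A connected resistive-inductive network with positive resistances and at least one load has this property. Conversely, every strictly passive network satisfying Assumption 1 can be built from resistors, inductors, capacitors, and ideal transformers [17].

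### B. The AC Dispatch Problem

Write the positive-sequence phasor at port $k$ as $V_k=E_ke^{\mathrm j\theta_k}=e^{x_k}$. The currents and powers are $I=YV$ and $S=P+\mathrm jQ=V\bar I$. For $\gamma\in(0,\pi)$, let $K=\prod_kK_k$ be the box
$$0<E_k^-\le E_k\le E_k^+,\qquad|\theta_k|\le\gamma/2 ,$$
in the variables $x$, and let $E_{\max}=\max_kE_k^+$. Fixed magnitudes are allowed. Since powers are invariant under a common rotation, the angle limits amount to the security constraint $|\theta_k-\theta_l|\le\gamma$ for all pairs of ports. The *AC dispatch* is
$$\underset{x\in K}{\text{minimize}}\quad F(x)=\sum\nolimits_kC_k(P_k,Q_k,E_k^2). \tag{3}$$

**Assumption 2 (Smooth Costs).** Each $C_k:\mathbb R^3\to\mathbb R$ has an $L$-Lipschitz gradient of norm at most $\Lambda$.

Convexity is not required. Power limits enter (3) as penalties, and hard limits are treated in Section V. Write $\nabla C_k=(\lambda_k,\mu_k,\kappa_k)$. We call $z_k=\lambda_k+\mathrm j\mu_k$ the *price* and
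$$g=\bar zV$$
the *price-weighted voltage*. Differentiation gives $dF=\langle zI+2\kappa V,dV\rangle+\langle g,dI\rangle$. With $dI=Y\,dV$ and $dV=V\,dx$, we obtain
$$\nabla F=z\bar S+2\kappa E^2+\bar V\,(Y^*g). \tag{4}$$
The imaginary part of the $k$th entry is $\partial F/\partial\theta_k$. Everything in (4) is known locally except $Y^*g$.

A point $x\in K$ is *stationary* if it satisfies the Karush–Kuhn–Tucker (KKT) conditions of (3). Equivalently, it is a zero of the continuous residual
$$\chi(x)=|\operatorname{sat}_K(x-\nabla F(x))-x| .$$

**Remark 1 (The Lossless Case).** For inductive lines with susceptances $b_{kl}$ and costs that depend only on $P_k$,
$$\partial F/\partial\theta_k=\sum\nolimits_lb_{kl}E_kE_l\cos(\theta_k-\theta_l)\,(\lambda_k-\lambda_l).$$
Equal marginal costs make this vanish for all $b_{kl}$, which is why the controllers in [1] need no model. ∎

### C. Plug-and-Play Optimality

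A *controller* is any dynamical system that interacts with the network only through $v$ and $i$. It may be centralized, nonlinear, and time-varying, and it may know all costs.

**Definition 1 (Steady States).** A *steady state* is a closed-loop solution of the form
$$v(t)=\sum_{\nu\in\Omega}V^{(\nu)}e^{\mathrm j\nu t},\qquad i(t)=\sum_{\nu\in\Omega}\mathcal Y(\mathrm j\nu)V^{(\nu)}e^{\mathrm j\nu t},$$
with $\Omega\subset\mathbb R$ finite. We write $V=V^{(\omega)}$ and $N=V^{(-\omega)}$, with $N=0$ if $-\omega\notin\Omega$. Another network is *compatible* with the steady state if it has the same sinusoidal response $i$ to $v$.

**Definition 2 (Plug-and-Play Optimality).** A controller is *plug-and-play optimal* on a set of networks if, in each of them, every steady state has $V=e^x$ with $x$ stationary.

The definition covers every steady state because a microgrid can be reconfigured without notice, leaving the controller in whatever state it had before.

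## III. The Necessity of Voltage Unbalance

The following result identifies the steady states whose optimality does not depend on unmeasured features of the network.

**Theorem 3.1 (Optimality Without a Model).** Let Assumptions 1 and 2 hold, and let $\mathcal Y$ be strictly passive. Consider a steady state with $V=e^x$, where $x$ is stationary and no angle limit is active. The following statements are equivalent:

(i) **Model-free optimality:** $x$ is stationary in every compatible network satisfying Assumption 1;

(ii) **Robust optimality:** $x$ is stationary in every such network that is strictly passive and sufficiently close to $\mathcal Y$ in the $H^\infty$ norm;

(iii) **Price signal:** $\bar g$ lies in the complex span of $V$ and $\bar N$.

*Proof.* Compatible networks have the same $S$, $z$, $\kappa$, and $g$ at $x$. If their admittances at $\mathrm j\omega$ differ by $\Delta=\Delta^T$, then by (4) their gradients differ by
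$$\bar V\,(\Delta^*g)=\overline{V\,(\Delta\bar g)} . \tag{5}$$

**(iii) ⟹ (i):** Compatibility and (2) give $\Delta V=0$ and $\Delta\bar N=0$. Hence $\Delta\bar g=0$, and the gradient is unchanged.

**(i) ⟹ (ii)** is immediate.

**(ii) ⟹ (iii):** Suppose that (iii) fails. Then there is $u\in\mathbb C^n$ with $u^TV=u^T\bar N=0$ and $u^T\bar g=1$. Choose $k$ with $u_k\ne0$ and $c\in\mathbb C$ with $c\,u_kV_k=\mathrm j$. Put $\Delta=c\,uu^T$.

We extend $\Delta$ to a transfer matrix that is invisible at the other frequencies. Let
$$\rho(s)=\prod_{\nu\in\Omega,\ |\nu|\ne\omega}(s^2+\nu^2),\qquad\mathcal H(s)=\frac{\rho(s)\,(A+sB)}{(s+1)^{\deg\rho+3}} .$$
Since $\rho(\mathrm j\omega)\ne0$, there are real symmetric $A,B$ with $\mathcal H(\mathrm j\omega)=\Delta$. The matrix $\mathcal H$ is stable, real, and symmetric, and $\mathcal H(\mathrm j\nu)=O(1/(1+\nu^2))$. Thus $\mathcal Y+\eta\mathcal H$ satisfies Assumption 1 and is strictly passive for all small $\eta>0$.

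This network is compatible with the steady state. Indeed, $\mathcal H$ vanishes at the frequencies in $\Omega\setminus\{\pm\omega\}$, while $\mathcal H(\mathrm j\omega)V=0$ and $\mathcal H(-\mathrm j\omega)N=\overline{\Delta\bar N}=0$.

By (5), the $k$th entry of the gradient changes by $-\mathrm j\eta$. The derivative $\partial F/\partial\theta_k$ was zero and is now $-\eta$. Since the angle limit is inactive, $x$ is no longer stationary. ∎

**Corollary 3.2 (Unbalance is Necessary).** Let Assumptions 1 and 2 hold. Suppose that a controller is plug-and-play optimal on all strictly passive networks near a strictly passive $\mathcal Y$. In every steady state in $\mathcal Y$ with no active angle limit, either $z_ke^{-2\mathrm j\theta_k}$ is the same at all ports, or $N\ne0$ and
$$N=a_1\,\bar zV+a_2\bar V\qquad\text{for some }a_1,a_2\in\mathbb C,\ a_1\ne0 . \tag{6}$$

*Proof.* The controller cannot distinguish compatible networks, so the steady state persists in each of them, and statement (ii) holds. By (iii), $z\bar V=c_1V+c_2\bar N$ for some $c_1,c_2\in\mathbb C$. If $c_2\bar N=0$, we are in the first case. Otherwise we solve for $N$. ∎

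For active-power costs with positive marginal costs, the first case means that all marginal costs are equal *and* all phase angles are equal. Outside this degenerate situation, no controller with balanced steady states is plug-and-play optimal. This includes the centralized and distributed averaging controllers of [1].

**Remark 2 (Scope of the Obstruction).** Probing at finitely many other frequencies does not help. Three phases matter as well: for single-phase signals we have $N=\bar V$, and the same proof leaves only the degenerate case.

The perturbed networks can be elementary. Suppose that $\Omega\subset\{\pm\omega\}$ and that every pair of ports, and every port and ground, is joined by a branch with positive resistance and inductance. Then small changes of these values realize $\eta\Delta$.

The theorem does not cover controllers that have no steady state in the sense of Definition 1, such as those that explore with noise. ∎

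## IV. Decentralized Negative-Sequence Control

### A. The Controller

We now apply the signal (6) with $a_2=0$ and a small $a_1=\varepsilon>0$. All inverters know $\varepsilon$ and share the clock signal $e^{\mathrm j\omega t}$, as in angle-droop control [5]. Inverter $k$ applies
$$v_k=V_ke^{\mathrm j\omega t}+\varepsilon W_ke^{-\mathrm j\omega t},\qquad V_k=e^{x_k}. \tag{7}$$
It separates the two sequences of its own current with a standard complex-coefficient filter [18]:
$$\tfrac{d}{dt}i_k^\pm=\pm\mathrm j\omega\,i_k^\pm+\omega\,(i_k-i_k^+-i_k^-),\qquad\hat I_k=e^{-\mathrm j\omega t}i_k^+,\quad\hat J_k=\varepsilon^{-1}e^{\mathrm j\omega t}i_k^- . \tag{8}$$
Let $\hat S_k=\hat P_k+\mathrm j\hat Q_k=V_k\overline{\hat I_k}$, and let $\hat z_k,\hat\kappa_k$ be given by $\nabla C_k(\hat P_k,\hat Q_k,E_k^2)$. The control law is
$$\begin{aligned}
G_k&=\hat z_k\overline{\hat S_k}+2\hat\kappa_kE_k^2+\bar V_k\hat J_k,\\
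D_k\dot x_k&=\operatorname{sat}_{K_k}(x_k-G_k)-x_k,\\
\tau_k\dot W_k&=\overline{\hat z_k}\,V_k-W_k .
\end{aligned}\tag{9}$$
At rest, $W=g$, and (2) gives $\hat J=Y^*g$. The network thus returns the nonlocal term of (4) to each inverter.

The gains tune themselves according to
$$D_k=\alpha_k^2,\qquad\dot\alpha_k=|\dot x_k|^2,\qquad\dot\tau_k=|\dot W_k|^2 . \tag{10}$$
This rule is in the spirit of adaptive low-gain control [19]. No time-scale separation is prescribed, and each inverter slows down only as long as it keeps moving. An initial condition is *admissible* if $x(0)\in K$ and the initial gains are positive. All other states are arbitrary.

### B. Convergence in Every Network

**Theorem 4.1 (Unbalance is Sufficient).** Let Assumptions 1 and 2 hold and let $\varepsilon>0$. From every admissible initial condition, the closed loop (7)–(10) has a unique solution for all $t\ge0$, with the following properties:

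(i) **Limits:** $x(t)\in K$ and $|W_k(t)|\le\max\{|W_k(0)|,\Lambda E_{\max}\}$ at all times, and the gains converge to finite values;

(ii) **Frequency regulation:** $\dot x\to0$, $\dot W\to0$, and $i-YVe^{\mathrm j\omega t}-\varepsilon Y^*We^{-\mathrm j\omega t}\to0$;

(iii) **Stationarity:** $x(t)$ converges to the set of stationary points of (3), and $W-g\to0$.

In particular, the controller is plug-and-play optimal on all networks satisfying Assumption 1.

The proof needs a lemma on the measurement errors. Along a solution, evaluate $z$, $\kappa$, $g$, and $\nabla F$ at $x(t)$ with the phasor current $I=YV$. Define
$$e^+=\hat I-YV,\quad e^-=\hat J-Y^*W,\quad d=W-g,\quad b=\overline{(\hat z-z)}\,V,\quad r=G-\nabla F .$$
The last equation of (9) then reads $\tau\dot W=b-d$.

**Lemma 4.2 (Errors are Driven by Velocities).** There is a constant $a\ge1$, depending only on $(M,\sigma,\omega,E_{\max},\Lambda,L)$, such that for any positive gains
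$$|r|\le a(|e^+|+|e^-|+|d|),\qquad|b|\le a|e^+|,\qquad|\dot g|\le a|\dot x| \tag{11}$$
almost everywhere, and for every $t$
$$\|e^+\|^2+\varepsilon^2\|e^-\|^2\le c_0+a\big(\|\dot x\|^2+\varepsilon^2\|\dot W\|^2\big). \tag{12}$$
The constant $c_0$ is independent of $t$. It is zero if the network and the filters start in the sinusoidal regime of $V(0)$ and $W(0)$.

*Proof.* The row-sum bound gives $|I_k|\le ME_{\max}$. We also have $|\hat S_k-S_k|\le E_{\max}|e_k^+|$, so $|\hat z_k-z_k|$ and $|\hat\kappa_k-\kappa_k|$ are at most $LE_{\max}|e_k^+|$. This bounds $b$. It also bounds
$$r=\hat z\,\overline{(\hat S-S)}+(\hat z-z)\bar S+2(\hat\kappa-\kappa)E^2+\bar V\,(e^-+Y^*d).$$
The bound on $\dot g$ follows from Assumption 2, $|\dot V|\le E_{\max}|\dot x|$, and $|\dot S|\le2ME_{\max}|\dot V|$.

For (12), note that the filter (8) has a double pole at $-\omega$ and transfer functions $H_\pm(s)=\omega(s\pm\mathrm j\omega)/(s+\omega)^2$. These equal one at $\pm\mathrm j\omega$ and zero at $\mp\mathrm j\omega$. Let $(\mathcal A,\mathcal B,\mathcal C)$ describe the cascade $v\mapsto(i^+,i^-)$, with state $\psi$ and Hurwitz $\mathcal A$. By (2), its transfer matrix satisfies
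$$\mathcal T=\begin{bmatrix}H_+\mathcal Y\\H_-\mathcal Y\end{bmatrix},\qquad\mathcal T(\mathrm j\omega)=\begin{bmatrix}Y\\0\end{bmatrix},\qquad\mathcal T(-\mathrm j\omega)=\begin{bmatrix}0\\Y^*\end{bmatrix}.$$
Put $\mathcal B_\pm=(\pm\mathrm j\omega-\mathcal A)^{-1}\mathcal B$ and $\zeta=\psi-\mathcal B_+Ve^{\mathrm j\omega t}-\varepsilon\mathcal B_-We^{-\mathrm j\omega t}$. Then
$$\dot\zeta=\mathcal A\zeta-\mathcal B_+\dot Ve^{\mathrm j\omega t}-\varepsilon\mathcal B_-\dot We^{-\mathrm j\omega t},\qquad\mathcal C\zeta=\begin{bmatrix}e^{\mathrm j\omega t}e^+\\\varepsilon e^{-\mathrm j\omega t}e^-\end{bmatrix}. \tag{13}$$
By the resolvent identity, the transfer matrices from the two inputs of (13) to $\mathcal C\zeta$ are
$$\frac{\mathcal T(s)-\mathcal T(\pm\mathrm j\omega)}{s\mp\mathrm j\omega}.$$
On the imaginary axis, their norms are at most the supremum of the norm of $\mathcal T'$ there.

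On that axis, the vector $(H_+,H_-)$ has norm at most $\sqrt2$ and its derivative has norm at most $3\sqrt2/\omega$. Cauchy's estimate bounds $\mathcal Y'$ by $M/\sigma$. The supremum is therefore at most $\sqrt2M(1/\sigma+3/\omega)$. Plancherel's theorem and causality give (12) with $c_0=3\int_0^\infty|\mathcal Ce^{\mathcal At}\zeta(0)|^2dt$. ∎

We also record two consequences of (1) and of nonexpansiveness:
$$\dot F\le-\sum\nolimits_kD_k|\dot x_k|^2+|r||\dot x|,\qquad\big|\,\chi-|D\dot x|\,\big|\le|r| . \tag{14}$$

*Proof of Theorem 4.1.* The vector field is locally Lipschitz. By (9), $x_k$ moves toward a point of $K_k$, and $W_k$ moves toward a point of modulus at most $\Lambda E_{\max}$. This gives the bounds in (i). Hence $v$, the network state, and the filter states are bounded. The gains are nondecreasing, so $\dot x$ and $\dot W$ are bounded and the solution is global.

*Step 1: A dissipation inequality.* Below, $c$ denotes constants independent of $t$. Let $e=(e^+,e^-)$, and define
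$$\Phi=F+\tfrac12|d|^2,\qquad\mathcal D=\sum\nolimits_k\big(D_k|\dot x_k|^2+\tau_k|\dot W_k|^2\big),\qquad\alpha_\Sigma=\sum\nolimits_k\alpha_k,\qquad\tau_\Sigma=\sum\nolimits_k\tau_k .$$
The function $\Phi$ is bounded along the solution. Since $d=b-\tau\dot W$,
$$\tfrac{d}{dt}\tfrac12|d|^2=-\sum\nolimits_k\tau_k|\dot W_k|^2+\langle b,\dot W\rangle-\langle d,\dot g\rangle .$$
We add (14) and use (11) together with $|d|\le a|e|+|\tau\dot W|$:
$$\dot\Phi\le-\mathcal D+c|e|\big(|\dot x|+|\dot W|\big)+c|\tau\dot W||\dot x| .$$
Because $|\tau\dot W|^2\le\tau_\Sigma\mathcal D$, Young's inequality yields
$$\dot\Phi\le-\tfrac12\mathcal D+c\big(|e|^2+|\dot x|^2+|\dot W|^2\big)+c\,\tau_\Sigma|\dot x|^2 . \tag{15}$$

*Step 2: The gains are bounded.* By (10), $\|\dot x\|^2\le\alpha_\Sigma(t)$ and $\|\dot W\|^2\le\tau_\Sigma(t)$. Hence (12) gives $\|e\|^2\le c(1+\alpha_\Sigma+\tau_\Sigma)$. Again by (10),
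$$\int_0^t\mathcal D=\sum\nolimits_k\Big[\tfrac13\alpha_k^3+\tfrac12\tau_k^2\Big]_0^t .$$
Integrating (15), and using that $\tau_\Sigma$ is nondecreasing, we obtain
$$\alpha_\Sigma^3+\tau_\Sigma^2\le c\,(1+\alpha_\Sigma+\tau_\Sigma+\alpha_\Sigma\tau_\Sigma).$$
Since $\frac13+\frac12<1$, the left side absorbs the product by Young's inequality. The gains are therefore bounded, and they converge by monotonicity.

*Step 3: Convergence.* We now know that $\dot x,\dot W,e\in L^2(0,\infty)$. The same holds for $d=b-\tau\dot W$, and for $r$ and $\chi$ by (11) and (14). The signals $e$, $d$, and $\chi(x(t))$ are Lipschitz in time, so they tend to zero.

It follows that $r$, $\dot x$, and $\dot W$ tend to zero. Then $\zeta\to0$ by (13), which completes (ii). Continuity of $\chi$ on the compact set $K$ gives (iii).

Finally, suppose that the solution is a steady state, and average $v\,e^{-\mathrm j\omega t}$ over $[t,t+T]$. By Definition 1, the result is $V^{(\omega)}+O(1/T)$ uniformly in $t$. By (7) and (ii), it is also $V(t)+O(1/T)+o(1)$ as $t\to\infty$. Hence $V(t)\to V^{(\omega)}$, and this limit is stationary. ∎

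### C. Constant Gains

The tuning rule (10) can be switched off if the bounds $M$ and $\sigma$ are known. Neither the topology nor the size of the network is needed.

**Theorem 4.3 (Size-Independent Tuning).** Let Assumptions 1 and 2 hold. There is a constant $c_1$, depending only on $(M,\sigma,\omega,E_{\max},\Lambda,L)$, with the following property. If all inverters use constant gains
$$\tau\ge c_1\varepsilon,\qquad D\ge c_1\max\{\tau,1/\varepsilon\},$$
then statements (i)–(iii) of Theorem 4.1 hold for (7)–(9). If in addition $|W_k(0)|\le\Lambda E_{\max}$ for all $k$, then
$$\frac1n\int_0^\infty\chi(x(t))^2\,dt\le c_1D\Big(1+\frac{c_0}{n\varepsilon}\Big). \tag{16}$$

*Proof.* Take $c_1\ge64a^2$. From (11), (14), and $\tau\dot W=b-d$,
$$\dot\Phi\le-D|\dot x|^2-\frac{|d|^2}{\tau}+a|\dot x|\big(|e^+|+|e^-|+2|d|\big)+\frac a\tau|d||e^+| .$$
Put $y_1=\sqrt D\|\dot x\|$, $y_2=\|d\|/\sqrt\tau$, $y_3=\|e^+\|/\sqrt\varepsilon$, and $y_4=\sqrt\varepsilon\|e^-\|$. We integrate, add (12) divided by $\varepsilon$, and use $|\dot W|^2\le2(|d|^2+a^2|e^+|^2)/\tau^2$. With $c_2=\Phi(0)-\min_KF+c_0/\varepsilon$, this gives
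$$\begin{aligned}
|y|^2\le c_2&+a\sqrt{\tfrac\varepsilon D}\,y_1y_3+\tfrac a{\sqrt{\varepsilon D}}\,y_1y_4+2a\sqrt{\tfrac\tau D}\,y_1y_2+a\sqrt{\tfrac\varepsilon\tau}\,y_2y_3\\
&+\tfrac a{\varepsilon D}\,y_1^2+\tfrac{2a\varepsilon}\tau\,y_2^2+\tfrac{2a^3\varepsilon^2}{\tau^2}\,y_3^2 .
\end{aligned}$$
Each of $\varepsilon/\tau$, $\tau/D$, and $1/(\varepsilon D)$ is at most $1/(64a^2)$. The quadratic terms on the right therefore sum to at most $|y|^2/2$, and $|y|^2\le2c_2$ for all $t$. Step 3 of the previous proof now applies.

By (11) and (14), $\|\chi\|\le\sqrt D\,\big(y_1+(y_2+y_3+y_4)/8\big)$, so $\|\chi\|^2\le3Dc_2$. Each port contributes a bounded amount to $\Phi(0)-\min_KF$, because $|S_k|\le ME_{\max}^2$ and $|d_k(0)|\le2\Lambda E_{\max}$. Enlarging $c_1$ gives (16). ∎

### D. The Unbalance is the Price

At rest, the complex unbalance factor at port $k$ is $\varepsilon W_k/V_k=\varepsilon\bar z_k$. The same relation holds at buses without an inverter.

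**Corollary 4.4 (Locational Prices).** Suppose that $Y$ is the Kron reduction of a symmetric bus admittance matrix $Y_{\rm bus}$, with $W=g$ at the ports. Extend $V$ and $W$ to the sinusoidal phasors at all buses, and let $l$ be an interior bus with $V_l\ne0$. At fixed port voltages, an additional complex demand $\delta S$ at bus $l$ changes $F$ to first order by $\operatorname{Re}\big((W_l/V_l)\,\delta S\big)$.

*Proof.* The demand is the current injection $\delta I_l=-\overline{\delta S/V_l}$. The variation $\delta V$ vanishes at the ports, and $Y_{\rm bus}^*W$ vanishes at the interior buses. Hence $\langle W,\delta I\rangle=\langle Y_{\rm bus}^*W,\delta V\rangle=0$ over all buses. The ports contribute $\delta F$ to this sum, so $\delta F=-\langle W_l,\delta I_l\rangle$. ∎

**Remark 3 (Cost of the Signal).** At rest, the mean active power at port $k$ is $P_k+\varepsilon^2\operatorname{Re}\big(g_k\overline{(Y^*g)_k}\big)$. It differs from the optimized positive-sequence power by $O(\varepsilon^2)$, and it is accompanied by a ripple of order $\varepsilon$. Theorem 4.1 holds for every $\varepsilon>0$. ∎

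## V. Global Optimality with Hard Limits

We now fix the voltage magnitudes, as in [1], and identify $K$ with the box of angles. Port $k$ has a convex continuous cost $f_k$ on a compact interval $\mathcal P_k$. A constant-power load is a converter port whose interval is a single point. The *constrained economic dispatch* is
$$\underset{\theta\in K}{\text{minimize}}\ \ \sum\nolimits_kf_k(P_k(\theta))\qquad\text{subject to}\quad P_k(\theta)\in\mathcal P_k\ \text{ for all }k . \tag{17}$$
This problem is nonconvex in general. A *KKT pair* $(\theta^o,\lambda^o)$ consists of a feasible $\theta^o$ and prices $\lambda^o$ with two properties: each $P_k(\theta^o)$ maximizes $\lambda_k^op-f_k(p)$ over $\mathcal P_k$, and $\theta^o$ is stationary for $\lambda^{oT}P(\theta)$ on $K$.

**Assumption 3 (Lossy Couplings and Positive Prices).**

(a) The graph of the nonzero off-diagonal entries of $Y$ is connected. On each of its edges, $\operatorname{Re}(Y_{kl}e^{\mathrm j\phi})<0$ for all $|\phi|\le\gamma$.

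(b) Problem (17) has a KKT pair with all prices in a known interval $\mathcal I=[\lambda_{\min},\Lambda]$, where $\lambda_{\min}>0$.

If all buses of a connected resistive-inductive network are ports, (a) says that $\tan\gamma<R_e/X_e$ on every line. Cycles and unequal ratios are allowed. The resulting convexity of the injections in the angles has been used in electricity pricing [20].

We generate the prices by the method of multipliers [21]. Let $\varphi_k(\lambda)=\max_{p\in\mathcal P_k}\{\lambda p-f_k(p)\}$, and define
$$\ell_k(p,\xi)=\max_{\lambda\in\mathcal I}\Big\{\lambda p-\varphi_k(\lambda)-\tfrac12(\lambda-\xi)^2\Big\}, \tag{18}$$
with unique maximizer $m_k(p,\xi)$. This maximizer is a proximal map evaluated at $p+\xi$, so it is 1-Lipschitz in each argument. Moreover, $\partial_p\ell_k=m_k$ and $\partial_\xi\ell_k=m_k-\xi$.

Each port runs (7)–(10) with $\hat\kappa_k=0$ and
$$\hat z_k=m_k(\hat P_k,\xi_k),\qquad\beta_k^3\,\dot\xi_k=\hat z_k-\xi_k,\qquad\dot\beta_k=\dot\xi_k^2 , \tag{19}$$
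where $\xi_k(0)\in\mathcal I$ and $\beta_k(0)>0$. For a constant-power load, (19) is a saturated proportional-integral law acting on the power error.

**Theorem 5.1 (Negative-Sequence Control & Economic Dispatch).** Let Assumptions 1 and 3 hold, let the magnitudes be fixed, and let $\varepsilon>0$. Then $\theta^o$ is a global minimizer of (17). From every admissible initial condition of (7)–(10), (19), the gains converge to finite values, $\theta(t)\in K$ at all times, and
$$\dot\theta\to0,\qquad P(\theta(t))\to P(\theta^o),\qquad\theta_k(t)-\theta_l(t)\to\theta_k^o-\theta_l^o\quad\text{for all }k,l .$$

Define $\mathcal L(\theta,\xi)=\sum_k\ell_k(P_k(\theta),\xi_k)$, and let $\chi(\theta,\xi)$ be the residual of $\mathcal L(\cdot,\xi)$ on $K$. Write $u^\perp$ for the component of $u$ orthogonal to $\mathbf 1$.

**Lemma 5.2 (Convexity and Error Bound).** Under Assumption 3(a), there are $\eta,c>0$ with the following properties:

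(i) for all $\lambda\in\mathcal I^n$, the function $\lambda^TP(\theta)-\frac\eta2|\theta^\perp|^2$ is convex on $K$;

(ii) for all $\xi\in\mathbb R^n$, the minimizers of $\mathcal L(\cdot,\xi)$ on $K$ differ by multiples of $\mathbf 1$;

(iii) for all $\theta\in K$ and $\xi\in\mathbb R^n$, one such minimizer $\theta^\xi$ satisfies $|\theta-\theta^\xi|\le c\,\chi(\theta,\xi)$.

*Proof.* We have $P_k=\sum_lE_kE_l\operatorname{Re}(Y_{kl}e^{\mathrm j(\theta_l-\theta_k)})$. The Hessian of $\lambda^TP$ is thus the Laplacian with weights
$$-E_kE_l\Big(\lambda_k\operatorname{Re}\big(Y_{kl}e^{\mathrm j(\theta_l-\theta_k)}\big)+\lambda_l\operatorname{Re}\big(Y_{kl}e^{\mathrm j(\theta_k-\theta_l)}\big)\Big).$$
These are uniformly positive on a connected graph, which proves (i). By (18), $\mathcal L(\theta,\xi)-\frac\eta2|\theta^\perp|^2$ is a maximum of convex functions of $\theta$, and (ii) follows.

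For (iii), let $y=\operatorname{sat}_K(\theta-\nabla_\theta\mathcal L(\theta,\xi))$, so that $|y-\theta|=\chi$. The vector $w=\theta-\nabla_\theta\mathcal L(\theta,\xi)-y$ is normal to $K$ at $y$. Since $\nabla_\theta\mathcal L$ is Lipschitz in $\theta$ uniformly in $\xi$, we have $|\nabla_\theta\mathcal L(y,\xi)+w|\le c\chi$. For any minimizer $\theta^\xi$, convexity gives
$$\eta\,|(y-\theta^\xi)^\perp|^2\le\langle\nabla_\theta\mathcal L(y,\xi)+w,\ y-\theta^\xi\rangle\le c\chi\,|y-\theta^\xi| .$$
If all entries of $y-\theta^\xi$ have the same strict sign, shift $\theta^\xi$ along $\mathbf 1$ toward $y$ until one entry vanishes. The shifted point lies in $K$ and is still a minimizer. In either case we now have $|y-\theta^\xi|\le\sqrt{2n}\,|(y-\theta^\xi)^\perp|$. Hence $|y-\theta^\xi|\le c\chi$ for a larger $c$, and (iii) follows. ∎

*Proof of Theorem 5.1.* By Lemma 5.2(i), $\theta^o$ minimizes $\lambda^{oT}P$ on $K$. Every feasible $\theta$ therefore satisfies
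$$\sum\nolimits_k\big[f_k(P_k(\theta))-f_k(P_k(\theta^o))\big]\ge\lambda^{oT}\big(P(\theta)-P(\theta^o)\big)\ge0 ,$$
so $\theta^o$ is globally optimal.

*Step 1: A dissipation inequality.* The state $\xi$ remains in $\mathcal I^n$, and the solution is global as before. For frozen $\xi$, the costs $\ell_k(\cdot,\xi_k)$ satisfy Assumption 2. With $z=m(P(\theta),\xi)$, Lemma 4.2 remains valid, except that now $|\dot g|\le c(|\dot x|+|\dot\xi|)$. Likewise, (14) holds with $\langle\nabla_\theta\mathcal L,\dot\theta\rangle$ in place of $\dot F$.

Let $h(\xi)=\min_{\theta\in K}\mathcal L(\theta,\xi)$. By Lemma 5.2(ii), $z^\xi=m(P(\theta^\xi),\xi)$ is the same for all minimizers. Danskin's theorem then shows that $h$ is differentiable with $\nabla h=z^\xi-\xi$. Lemma 5.2(iii), (11), and (14) give
$$|z-z^\xi|\le c\chi\le c\big(|D\dot x|+|e|+|\tau\dot W|\big). \tag{20}$$

Following the primal-dual merit functions of [22], we use the bounded function
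$$\Phi=\mathcal L-2h+\tfrac12|d|^2 .$$
By (19),
$$\nabla_\xi(\mathcal L-2h)=-\beta^3\dot\xi+(\hat z-z)+2(z-z^\xi).$$
Add $\sum_k\beta_k^3\dot\xi_k^2$ to $\mathcal D$. Step 1 of the proof of Theorem 4.1, combined with (20), yields
$$\dot\Phi\le-\mathcal D+c|e|\big(|\dot x|+|\dot W|+|\dot\xi|\big)+c|\tau\dot W|\big(|\dot x|+|\dot\xi|\big)+c|D\dot x||\dot\xi| .$$
Using $|\tau\dot W|^2\le\tau_\Sigma\mathcal D$ and $|D\dot x|^2\le\alpha_\Sigma^2\mathcal D$, we obtain
$$\dot\Phi\le-\tfrac12\mathcal D+c\big(|e|^2+|\dot x|^2+|\dot W|^2+|\dot\xi|^2\big)+c\,\tau_\Sigma|\dot x|^2+c\,(\tau_\Sigma+\alpha_\Sigma^2)|\dot\xi|^2 .$$

*Step 2: The gains are bounded.* Let $\beta_\Sigma=\sum_k\beta_k$. Integration with (10), (12), and (19) gives
$$\alpha_\Sigma^3+\tau_\Sigma^2+\beta_\Sigma^4\le c\big(1+\alpha_\Sigma+\tau_\Sigma+\beta_\Sigma+\alpha_\Sigma\tau_\Sigma+\tau_\Sigma\beta_\Sigma+\alpha_\Sigma^2\beta_\Sigma\big).$$
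Give $\alpha_\Sigma,\tau_\Sigma,\beta_\Sigma$ the weights $\frac13,\frac12,\frac14$. Each term on the left has weight one, and each term on the right has weight at most $\frac{11}{12}$. The gains are therefore bounded.

As before, $e$, $d$, $\chi$, and $\hat z-\xi=\beta^3\dot\xi$ are Lipschitz and square integrable, so they tend to zero. Hence $\dot\theta\to0$ and $z-\xi\to0$.

*Step 3: The limit is optimal.* Let $\Psi(\theta,\lambda)=\lambda^TP(\theta)-\sum_k\varphi_k(\lambda_k)$, and let $(\theta',\xi')$ be a limit point of the solution. There, $m(P(\theta'),\xi')=\xi'$ and $\chi(\theta',\xi')=0$.

The first identity says that $\xi'$ maximizes $\Psi(\theta',\cdot)$ on $\mathcal I^n$. The second, with Lemma 5.2(i), then says that $\theta'$ minimizes $\Psi(\cdot,\xi')$ on $K$. By the definition of a KKT pair, $\lambda^o$ maximizes $\Psi(\theta^o,\cdot)$. Thus
$$\Psi(\theta',\lambda^o)\le\Psi(\theta',\xi')\le\Psi(\theta^o,\xi')\le\Psi(\theta^o,\lambda^o).$$
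So $\theta'$ also minimizes $\lambda^{oT}P$ on $K$, and Lemma 5.2(i) gives $\theta'-\theta^o\in\mathbb R\mathbf 1$. This holds for every limit point of a trajectory in a compact set, which proves the claim. ∎

**Remark 4 (When Prices are Positive).** Suppose that all buses are ports, the costs are continuously differentiable, and $\tan\gamma<\min\{R_e/X_e,X_e/R_e\}$ on every line. Suppose also that (17) has a minimizer with inactive angle limits, at which one unit is strictly inside its interval and has positive marginal cost.

The Jacobian of $P$ is then an irreducible directed Laplacian, whose left kernel is spanned by a positive vector. The rows of the other units are therefore independent, so multipliers exist. The price vector lies in that kernel and has a positive entry. Thus Assumption 3(b) holds for any sufficiently wide interval $\mathcal I$. ∎

## VI. Conclusions

In lossless microgrids, equalizing marginal costs is the way to be optimal without a model. In lossy three-phase microgrids, a price-weighted negative-sequence voltage takes over this role. For strictly passive networks and finite-spectrum steady states with inactive angle limits, it is forced outside one degenerate case. With a common clock it is also sufficient for stationarity, from every admissible initial condition and without communication or manual tuning.

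Several restrictions remain. The network must be balanced, since an inherent unbalance or measurement error enters $\hat J$ amplified by $1/\varepsilon$. Constant-power devices must take part in the control, and the clocks are assumed ideal. With variable voltage magnitudes we prove convergence to the stationary set, not global optimality, and power limits enter only as penalties. In Section V, power limits are met asymptotically but not during transients. Limits on individual line currents are not treated. Extending the method to unbalanced feeders and to passive constant-power loads is the most pressing next step.
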